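# Exact Constants for Distribution Learning in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence radius in Wasserstein distance can at best equal the true error. The order of this error is classical for the empirical distribution, but its leading constant has been known to exist only in special cases. We prove that the constant exists, and characterize it, for every dimension $d\ge2$, every order $\rho\in[1,\infty)$, every norm, and every continuous positive density on a convex body. In the plane it is the smallest $\rho$-th moment of a martingale whose covariance rate has determinant at least one. This settles the existence of the limit in the Ajtai–Komlós–Tusnády matching theorem, and gives its value through an ordinary differential equation. In higher dimensions the constant is the smallest $\rho$-th moment of an extra head scheme for the Poisson process. For the planar $1$-Wasserstein distance we also treat arbitrary distributions on a square, show that no estimator has a better local minimax constant, and construct a closed-form radius that is asymptotically exact and asymptotically valid uniformly over all distributions.

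## 1 Introduction

Let $\mathcal D_N=(x_1,\dots,x_N)$ be independent samples from an unknown distribution $\mathbb P$ on a bounded subset of $\mathbb R^d$, and let $\mathbb P_N$ be their empirical distribution. Robust optimization and control need a radius that bounds $\mathbb W_\rho(\mathbb P,\mathbb P_N)$ with high confidence. Worst-case rates are well understood [15, 17, 28], but the explicit radii derived from them are conservative. Figueiredo, Adams and Laurenti [16] recently obtained much smaller radii for a clustered version of $\mathbb P_N$, by solving an optimization problem built from cell counts. Their work raises the question of how small a radius can be. To answer it, one needs the true error together with its constant and its dependence on $\mathbb P$.

This is an old problem. For the uniform distribution on the square, Ajtai, Komlós and Tusnády [1] proved in 1984 that the error has order $\sqrt{\log N/N}$. Convergence of the normalized error has remained a well-known question [27]. Ambrosio, Stra and Trevisan [4] settled the Euclidean case $\rho=2$, confirming a prediction of [11], and non-uniform densities were treated in [3]. That case is special because it linearizes to the Poisson equation. For other $\rho>1$ the cost has been related to a nonlinear equation [5]. To our knowledge, no planar limit was known for any $\rho\ge1$ other than $2$, including the original case $\rho=1$. For $d\ge3$ the limit exists for the uniform distribution on a cube [19], while for general densities and orders the known upper and lower bounds carry different constants [6, 10].

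We obtain the limit in all these cases. In the plane, we regard the logarithm of the spatial scale as time. Gradient fields and divergence-free fields then become two complementary classes of stochastic integrals. The first class gives lower bounds, the second gives upper bounds, and martingale representation shows that the bounds meet. For $d\ge3$, we show that a stationary allocation can be inserted into a finite sample at negligible cost. As an example, the shortest matching between two sets of $N$ uniform points in the unit square has length $(c+o(1))\sqrt{N\log N}$, where $c\approx0.340$ is determined by an explicit differential equation.

Section 2 fixes notation and Section 3 states the main results. Section 4 derives radii computed from cell counts, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the volume of a set, or the variation of a signed measure. Densities are identified with measures. For a random variable, $\|V\|_q=(\mathbb E|V|^q)^{1/q}$, whereas spatial norms are written $\|\cdot\|_{L^q}$. The conjugate exponent of $\rho$ is $\rho'$. Constants $C$ do not depend on $N$ and may change between occurrences. We set
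$$
s_N=\sqrt{\frac{\log N}{8\pi N}}\quad(d=2),\qquad s_N=N^{-1/d}\quad(d\ge3).
$$

### 2.2 Wasserstein Distance

For $\rho\in[1,\infty)$,
$$
\mathbb W_\rho(\mathbb P,\mathbb Q)^\rho=\inf_\gamma\int\|x-y\|^\rho\,d\gamma(x,y),
$$
where $\gamma$ ranges over the couplings of $\mathbb P$ and $\mathbb Q$. For a signed measure $\sigma$, let $\|\sigma\|_{\rm K}$ be the supremum of $\int\psi\,d\sigma$ over $1$-Lipschitz functions with $\psi(0)=0$. Kantorovich duality gives $\mathbb W_1(\mathbb P,\mathbb Q)=\|\mathbb P-\mathbb Q\|_{\rm K}$.

## 3 Theoretical Results

We first define the constants and state the limit theorem. We then evaluate the planar constant and show that it is statistically optimal.

### 3.1 The Limit Theorem

Call a continuous planar martingale $(Z_t)_{t\in[0,1]}$ *admissible* if $Z_0=0$ and $d\langle Z\rangle_t=a_t\,dt$, where the matrices $a_t$ are uniformly bounded and $\det a_t\ge1$. Any filtered probability space is allowed. Define
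$$
\kappa_{2,\rho}=\inf\{\mathbb E\|Z_1\|^\rho:\ Z\text{ admissible}\}.\tag{1}
$$
For $d\ge3$, let $\omega$ be a Poisson process of unit intensity on $\mathbb R^d$. Following [21], a possibly randomized choice of a point $T\in\omega$ is an *extra head scheme* if $\omega-T$ has the law of $\omega\cup\{0\}$. Define
$$
\kappa_{d,\rho}=\inf\{\mathbb E\|T\|^\rho:\ T\text{ an extra head scheme}\}.\tag{2}
$$

**Theorem 3.1.** *Let $d\ge2$ and $\rho\in[1,\infty)$. Let $\mathbb P$ have a continuous, strictly positive density $f$ on a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Then $0<\kappa_{d,\rho}<\infty$ and*
$$
\frac{\mathbb W_\rho(\mathbb P,\mathbb P_N)^\rho}{s_N^\rho}\longrightarrow\kappa_{d,\rho}\int_{\mathcal X}f^{1-\rho/d}\,dx\qquad\text{in }L^1.\tag{3}
$$
*If $d=2$ and $\mathbb P_N'$ is an independent copy of $\mathbb P_N$, the same holds for $\mathbb W_\rho(\mathbb P_N,\mathbb P_N')$ with the limit multiplied by $2^{\rho/2}$.*

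The intuition behind (1) is as follows. Each scale between $1$ and $N^{-1/2}$ adds a small increment to the displacement of a point. The excess mass at a scale can be spread along ellipses, whose shape may depend on the displacement accumulated at coarser scales. Changing the shape changes the covariance of the increment but preserves its determinant. Theorem 3.1 says that the best such strategy is asymptotically optimal among all transport plans.

**Remark 1 (Relation to earlier work).** For the Euclidean norm, $\operatorname{tr}a\ge2\sqrt{\det a}$ gives $\kappa_{2,2}=2$. Hence (3) recovers the value $|\mathcal X|\log N/(4\pi N)$ of [4, 3]. For $d\ge3$, the case $\rho=1$ is known [14, 6], and a formula of the form (3) appears in [13] for $\rho<d/2$. Optimal stationary couplings of Lebesgue measure and the Poisson process were studied in [22]. Our contribution for $d\ge3$ is that their cost gives the limit for every order and for non-uniform densities.

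### 3.2 Computing the Planar Constant

The Bellman equation of (1) is $\partial_\tau U=\sqrt{\det D^2U}$, with $U(0,z)=\|z\|^\rho$. In the classical case it reduces to an ordinary differential equation.

**Proposition 3.2.** *Let the norm be Euclidean. Let $w$ solve*
$$
w(0)=1,\qquad w'(s)=-\Big(8\int_0^s\frac{t\,dt}{w(t)^2}\Big)^{1/2},\tag{4}
$$
*and let $s_*$ be the point at which $w$ reaches zero. Then $\kappa_{2,1}=1/s_*$. Moreover, $\kappa_{2,\rho}<2^{\rho/2}\Gamma(1+\rho/2)$ for every $\rho\ne2$.*

Numerical integration, which is not used in any proof, gives $\kappa_{2,1}\approx1.205$. The matching constant in the Introduction is $c=\kappa_{2,1}/\sqrt{4\pi}$. The value $2^{\rho/2}\Gamma(1+\rho/2)$ corresponds to $a_t=I$, that is, to the transport given by the Poisson equation. This transport is therefore asymptotically optimal only for $\rho=2$.

### 3.3 Arbitrary Planar Distributions and Optimality

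For $\rho=1$ no regularity is needed, and the constant cannot be improved by changing the estimator.

**Theorem 3.3.** *Let $\mathbb P$ be any distribution on $\mathcal X=[0,1]^2$, and let $f$ be the density of its absolutely continuous part.*

*(a) $\mathbb W_1(\mathbb P,\mathbb P_N)/s_N\to\kappa_{2,1}\int\sqrt f$ in $L^1$.*

*(b) Suppose that $\mathbb P$ is absolutely continuous, and set*
$$
\mathcal R_N(\delta)=\inf_{\widehat{\mathbb Q}}\ \sup_{|\mathbb Q-\mathbb P|(\mathcal X)\le\delta}\mathbb E_{\mathbb Q}\,\mathbb W_1(\mathbb Q,\widehat{\mathbb Q}),
$$
*where $\mathbb Q$ ranges over distributions on $\mathcal X$ and $\widehat{\mathbb Q}$ over all estimators based on $N$ samples. As $\delta\downarrow0$, both $\liminf_N\mathcal R_N(\delta)/s_N$ and $\limsup_N\mathcal R_N(\delta)/s_N$ tend to $\kappa_{2,1}\int\sqrt f$.*

A planar minimax lower bound of order $s_N$ is given in [26]. Part (b) supplies the exact local constant.

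## 4 Radius Construction

As in [16], take a deterministic partition $\{C_1,\dots,C_M\}$ of $\mathcal X$, and let $\pi^{(i)}=\mathbb P_N(C_i)$. Theorem 3.1 suggests the radius
$$
\epsilon(\mathcal D_N)=s_N\Big(\kappa_{d,\rho}\sum_{i:\,\pi^{(i)}>0}(\pi^{(i)})^{1-\rho/d}|C_i|^{\rho/d}\Big)^{1/\rho}.
$$

For a guarantee that is uniform in $\mathbb P$, we add a term that detects structure inside the cells. Let $\mathcal X=[0,1]^2$ and $\rho=1$. Take dyadic grids of $M$ and $M'$ squares, where $M\to\infty$, $\log M=o(\log N)$ and $M'\asymp N/\sqrt{\log N}$. Let $H$ and $H'$ be the empirical histogram densities on these grids, and let the $C_i$ be the squares of the coarser one. For $\delta>0$, set
$$
\epsilon_\delta(\mathcal D_N)=\epsilon(\mathcal D_N)+s_N\Big(C_0\sum_{i=1}^M\sqrt{|H-H'|(C_i)/M}+\delta\Big).
$$
The constant $C_0$ comes from (15) below and depends only on the norm.

**Proposition 4.1.** *(a) In the setting of Theorem 3.1, suppose that the largest cell diameter tends to zero and that $N\min_i|C_i|/\log N\to\infty$. Then $\epsilon(\mathcal D_N)/\mathbb W_\rho(\mathbb P,\mathbb P_N)\to1$ in probability.*

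*(b) In the planar setting above, for every $\delta>0$,*
$$
\inf_{\mathbb P}\ \mathbb P^N\big(\mathbb W_1(\mathbb P,\mathbb P_N)\le\epsilon_\delta(\mathcal D_N)\big)\longrightarrow1,
$$
*where the infimum is over all distributions on $[0,1]^2$. For each fixed $\mathbb P$, $(\epsilon_\delta(\mathcal D_N)-\mathbb W_1(\mathbb P,\mathbb P_N))/s_N\to\delta$ in probability.*

Part (b) also holds for the clustered distribution on the $M'=o(N)$ centers of the fine grid, since it lies within $C/\sqrt{M'}=o(s_N)$ of $\mathbb P_N$.

## 5 Conclusion

We identified the leading term of the Wasserstein error of the empirical distribution in every dimension $d\ge2$, and showed that cell counts recover it. The results are asymptotic. We give no rate for the remainder, so our radii do not replace the finite-sample guarantees of [16]. For $d\ge3$ the constant is characterized by (2), but we have no closed form for it. Uniform validity and minimax optimality are proved only for $d=2$ and $\rho=1$. Removing these limitations is left open.

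## 6 Appendix

Section 6.1 collects two transport tools. Sections 6.2 and 6.3 prove Theorem 3.1, and Sections 6.4–6.6 prove the other results.

### 6.1 Transport by Fluxes

Both sides of (3) scale in the same way, so we may assume that $\mathcal X$ contains the Euclidean unit ball centered at $0$. Write $\mathcal I=\int f^{1-\rho/d}$.

A *flux from $\mu$ to $\mu'$* is a bounded vector field $j$, vanishing outside $\mathcal X$, such that
$$
\int\psi\,d(\mu'-\mu)=\int\nabla\psi\cdot j\,dx
$$
for all smooth $\psi$. By mollification, the identity then holds for Lipschitz $\psi$. The next lemma is a standard form of the Benamou–Brenier inequality [7, 23, 25].

**Lemma 6.1.** *Let $j$ be a flux between probability densities $\mu$ and $\mu'$ on $\mathcal X$. If $\mu\ge\lambda f$ with $\lambda>0$, then*
$$
\mathbb W_\rho(\mu,\mu')^\rho\le\rho^\rho\lambda^{1-\rho}\int\|j\|^\rho f^{1-\rho}.
$$
*If also $\mu'\ge\lambda f$, the factor $\rho^\rho$ can be dropped.*

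*Proof.* We may take $j$ to go from $\mu$ to $\mu'$. The densities $\mu_t=(1-t)\mu+t\mu'$ solve the continuity equation with velocity $j/\mu_t$, which is bounded on $[0,t_0]$ for $t_0<1$. By the superposition principle [2, Theorem 8.2.1], they are the marginals of a random integral curve of this velocity. Minkowski's inequality and $t_0\uparrow1$ give
$$
\mathbb W_\rho(\mu,\mu')\le\int_0^1\Big(\int\|j\|^\rho\mu_t^{1-\rho}\Big)^{1/\rho}dt.
$$
Now use $\mu_t\ge(1-t)\lambda f$ or $\mu_t\ge\lambda f$, respectively. ∎

We build fluxes by a variant of Bogovskiĭ's construction [8]. Let $\eta$ be a smooth radial probability density supported in the unit ball, and let $|y|_{\mathcal X}$ be the gauge of $\mathcal X$. For $y\in\mathcal X$ and $0<r\le1$, set
$$
c(y,r)=\min\{1,(1-r)/|y|_{\mathcal X}\}\,y,\qquad \eta_r(x,y)=r^{-d}\eta\Big(\frac{x-c(y,r)}r\Big),
$$
with $c(0,r)=0$. By convexity, $\eta_r(\cdot,y)$ is supported in $\mathcal X$. Also $|\partial_rc|\le C$, $c(y,1)=0$, and $c(y,r)=y$ for $r\le1-|y|_{\mathcal X}$. For $0\le a\le b\le1$, define
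$$
K_{a,b}(x,y)=\int_a^b\Big(\partial_rc(y,r)+\frac{x-c(y,r)}r\Big)\eta_r(x,y)\,dr.
$$
Since $\eta_r(x,y)\le Cr^{-d}\mathbf 1\{|x-y|\le Cr\}$,
$$
|K_{a,b}(x,y)|\le C(a+|x-y|)^{1-d}\,\mathbf 1\{|x-y|\le Cb\}.\tag{5}
$$
Write $S_r\sigma=\int\eta_r(\cdot,y)\,d\sigma(y)$, $S_0\sigma=\sigma$ and $K_{a,b}\sigma=\int K_{a,b}(\cdot,y)\,d\sigma(y)$. We use three properties.

- The smoothing $S_r$ moves mass by at most $Cr$.
- We have $S_1\sigma=\sigma(\mathcal X)\eta$.
- If $a>0$ or $\sigma$ has a bounded density, then $K_{a,b}\sigma$ is a flux from $S_a\sigma$ to $S_b\sigma$. This follows by differentiating $\int\psi(c(y,r)+rv)\eta(v)\,dv$ in $r$.

### 6.2 Proof of Theorem 3.1 for $d=2$

The proof has two ingredients: a duality on Wiener space, and a proposition that transfers it to the sample.

#### 6.2.1 Duality on Wiener space

Let $e(\theta)=(\cos\theta,\sin\theta)$, and let $R$ be the rotation by $\pi/2$. Let $(B_t)_{t\le1}$ be a cylindrical Brownian motion [12] on $\mathcal H=L^2(\mathbb R/2\pi\mathbb Z,d\theta/\pi)$, with its natural filtration. For $k\in\mathcal H^2$, the process $B_t(k)$ is a planar Brownian motion with covariance rate $\Sigma(k)=\int kk^\top d\theta/\pi$. Put
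$$
X=B_1(e),\qquad\mathcal G=\Big\{\alpha e+gRe:\ \alpha\in\mathbb R,\ g\in\mathcal H,\ \int g\,d\theta=0\Big\}.
$$
Splitting the radial and tangential components into constant and mean-zero parts gives the orthogonal decomposition $\mathcal H^2=\mathcal G\oplus R\mathcal G$.

Let $\mathcal S$ be the set of finite sums
$$
Y=\sum_lF_l(\xi)\,\xi_l,\qquad\xi_l=(B_{i_l/m}-B_{(i_l-1)/m})(k_l).\tag{6}
$$
Here $m$ is a power of two, $1\le i_l\le m$, and each $k_l\in\mathcal G$ is smooth. The scalar function $F_l$ is smooth, is bounded together with its derivatives, and depends only on those $\xi_{l'}$ with $i_{l'}<i_l$. Refining the time grid shows that $\mathcal S$ is a vector space.

The coordinates of smooth elements of $\mathcal G$ span all smooth functions $g\cos\theta$ and $g\sin\theta$, hence a dense subspace of $\mathcal H$. The increments in (6) therefore generate the filtration of $B$ at dyadic times. Consequently, for $1<q<\infty$, the integrands in (6) are dense among the predictable $\mathcal G$-valued processes in $L^q(\Omega;L^2([0,1];\mathcal G))$. By the Burkholder–Davis–Gundy inequality, the stochastic integral of any such process lies in the $L^q$-closure of $\mathcal S$.

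**Lemma 6.2.** *Let $D=\inf_{Y\in\mathcal S}(\mathbb E\|X+RY\|^\rho)^{1/\rho}$.*

*(a) There is a random vector $Y^*$ such that $\|Y^*\|_*$ has $L^{\rho'}$-norm at most one and $\mathbb E[X\cdot Y^*]=D$. It lies in the $L^q$-closure of $\mathcal S$, where $q=\rho'$ if $\rho>1$ and $q=2$ if $\rho=1$.*

*(b) $D^\rho=\kappa_{2,\rho}$.*

*Proof.* (a) The Hahn–Banach theorem gives $Y^*$ of dual norm at most one that annihilates $R\mathcal S$ and satisfies $\mathbb E[X\cdot Y^*]=D$. The map $B\mapsto-B$ preserves $\mathcal S$ and changes the sign of $X$. We may thus replace $Y^*$ by $(Y^*(B)-Y^*(-B))/2$, which has mean zero.

Martingale representation gives $Y^*=\int_0^1(k'_t+Rk''_t)\,dB_t$, with predictable $k',k''\in L^q(\Omega;L^2([0,1];\mathcal G))$. Since $Y^*$ annihilates $R\mathcal S$, we have $\mathbb E\int\langle k''_t,k_t\rangle\,dt=0$ for every integrand $k$ in (6). By density, $k''=0$, which proves (a).

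(b) For a positive definite matrix $A$, we have $\int(e^\top Ae)^{-1}d\theta/\pi=2/\sqrt{\det A}$. Let $\det A=1$ and $k_A=e/(e^\top Ae)$. This identity and its derivative in $A$ give
$$
k_A\in e+R\mathcal G,\qquad\Sigma(k_A)=A^{-1}.
$$
Moreover,
$$
Ak_A=e+\tfrac12\partial_\theta\log(e^\top Ae)\,Re\in\mathcal G.
$$
For any $k\in e+R\mathcal G$, the difference $k-k_A$ is therefore orthogonal to $Ak_A$. Hence $\operatorname{tr}(A\Sigma(k))\ge\operatorname{tr}(A\Sigma(k_A))=2$, and minimizing over $A$ gives $\det\Sigma(k)\ge1$. Each $X+RY$ with $Y\in\mathcal S$ is thus the terminal value of an admissible martingale, so $\kappa_{2,\rho}\le D^\rho$.

Conversely, write an admissible martingale as $\int\sigma_t\,dW_t$, where $\sigma_t=a_t^{1/2}$ and $W$ is a Brownian motion. The positive definite matrices of determinant at least one form a convex set. Replace $\sigma$ on each interval of a fine time grid by its average over the preceding interval, using $I$ on the first. Then round it to a fine finite subset of that convex set. This changes $\mathbb E\|Z_1\|^\rho$ arbitrarily little.

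With finitely many steps and matrices, backward induction gives a control that is at least as good and depends only on the step and the current position. For each matrix used, write $\sigma^2=(1+t^2)A^{-1}$ with $\det A=1$. The kernel $k_A+tRAk_A$ lies in $e+R\mathcal G$ and has covariance $\sigma^2$, because $R+R^\top=0$ and $RAR^\top=A^{-1}$. Running the control with these kernels produces the same terminal law. Its terminal value is $X+RY$, where $Y$ is the integral of a bounded $\mathcal G$-valued process. Hence $D^\rho\le\kappa_{2,\rho}$. ∎

#### 6.2.2 Transfer to the sample

Let $\nu=\mathbb P_N-\mathbb P$, and define
$$
h_0=N^{-1/2},\qquad h=h_0e^{\sqrt{\log N}},\qquad\mu=f+S_h\nu,\qquad J=s_N^{-1}K_{h,1}\nu.
$$
Since $S_1\nu=0$, the field $s_NJ$ is a flux from $\mu$ to $f$. Bernstein's inequality gives, for $t\ge1$,
$$
\Pr\Big(\Big|\int\psi\,d\nu\Big|>Ct\big(N^{-1/2}\|\psi\|_{L^2(\mathcal X)}+N^{-1}\|\psi\|_{L^\infty}\big)\Big)\le2e^{-t}.\tag{7}
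$$
To bound a supremum over $x$, we apply (7) with $t=\log^2N$ on a grid of mesh $N^{-C}$. This suffices whenever the field has a deterministic Lipschitz constant polynomial in $N$, as all fields so treated below do. In particular, $\sup_{\mathcal X}|\mu/f-1|\le1/\log N$ outside an event whose probability is smaller than every power of $N$. Since $\mathcal X$ is bounded, we may disregard that event when bounding transport costs.

The field $j'=K_{h_0,h}\nu-K_{0,h_0}f$ is a flux from $S_{h_0}\mathbb P_N$ to $\mu$. By (5) and (7), for every finite $q$ and uniformly in $x$,
$$
\|J(x)\|_q\le C,\qquad\|j'(x)\|_q\le CN^{-1/2}(\log N)^{1/4}.
$$
Lemma 6.1 now gives, for every finite $q\ge1$,
$$
\|\mathbb W_q(\mathbb P_N,\mu)\|_q=o(s_N),\qquad\|\mathbb W_q(\mu,f)\|_q\le Cs_N.\tag{8}
$$

The next proposition realizes the elements of $\mathcal S$ as gradients. Representing martingales by separated scales is an idea from harmonic analysis [9, 18]. Test functions built scale by scale already appear in [1].

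**Proposition 6.3.** *Let $Y\in\mathcal S$, and let $b$ be continuous on $\mathcal X$. There are random smooth functions $\phi_N$, compactly supported in the interior of $\mathcal X$, with the following properties.*

*(a) For every continuous $\Psi$ on $\mathcal X\times\mathbb R^2\times\mathbb R^2$ of polynomial growth,*
$$
\int_{\mathcal X}\Psi(x,J,\nabla\phi_N)\,dx\longrightarrow\int_{\mathcal X}\mathbb E\,\Psi\big(x,\sqrt{f(x)}X,b(x)Y\big)\,dx\quad\text{in probability}.
$$

*(b) With probability tending to one, $\|\nabla\phi_N\|_{L^\infty}+h\|\nabla^2\phi_N\|_{L^\infty}\le(\log N)^C$.*

*Proof.* Write $Y$ as in (6), with $k_l=\alpha_le+g_l'Re$ and $g_l$ smooth and periodic. Let $r_i=h^{i/m}$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_i(r)=\chi(r/r_{i-1})-\chi(r/r_i)$. For $i=i_l$ and $z=|z|e(\theta)$, define
$$
\Phi_l(z)=\frac1{2\pi}\Big(\chi_i(|z|)g_l(\theta)-\alpha_l\int_{|z|}^\infty\chi_i(r)\frac{dr}r\Big),\qquad u_l=s_N^{-1}\Phi_l*\nu.
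$$
The function $\Phi_l$ is smooth, and $\nabla\Phi_l(z)=k_l(\theta)/(2\pi|z|)$ for $2r_i\le|z|\le r_{i-1}$. It satisfies $\|\Phi_l\|_{L^2}\le Cr_{i-1}$, $\|\Phi_l\|_{L^\infty}\le C\log N$, and
$$
|\nabla^p\Phi_l(z)|\le C|z|^{-p}\,\mathbf 1\{r_i\le|z|\le2r_{i-1}\}\qquad(p\ge1).
$$
By (7), for every finite $q$ and uniformly in $x$,
$$
\|u_l(x)\|_q\le\frac{Cr_{i-1}}{\sqrt{\log N}},\qquad\|\nabla u_l(x)\|_q\le C,\qquad\|\nabla^pu_l(x)\|_q\le\frac{Cr_i^{1-p}}{\sqrt{\log N}}\quad(p=2,3).\tag{9}
$$
With probability tending to one, the same bounds multiplied by $\log^2N$ hold for the suprema over $x$.

*Limit of the fields.* Fix an interior point $x$, and write $z=x-y$. For $r$ below a threshold depending on $x$, we have $\eta_r(x,y)=r^{-2}\eta(z/r)$, and $\partial_rc=0$ wherever this is nonzero. Also $\int_0^\infty r^{-3}\eta(z/r)\,dr=1/(2\pi|z|^2)$. Up to errors bounded in $L^2(dy)$, the kernels $K_{h,1}(x,y)$ and $\nabla\Phi_l(z)$ are therefore
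$$
\frac{e(\theta)}{2\pi|z|}\mathbf 1\{h\le|z|\le1\}\qquad\text{and}\qquad\frac{k_l(\theta)}{2\pi|z|}\mathbf 1\{r_i\le|z|\le r_{i-1}\}.
$$
Their means under $\mathbb P$ are bounded. Extend $f$ by zero. For smooth $k,\tilde k$, continuity of $f$ at $x$ and $\log(1/h)\sim\frac12\log N$ give
$$
\frac1{Ns_N^2}\int_{r_i\le|z|\le r_{i-1}}\frac{k\tilde k^\top}{4\pi^2|z|^2}f(x-z)\,dz\longrightarrow\frac{f(x)}m\int k\tilde k^\top\frac{d\theta}\pi.
$$
Each sample contributes at most $C/(Ns_Nh)=o(1)$ to the normalized fields. Lindeberg's theorem thus gives
$$
\big(J(x),(\nabla u_l(x))_l\big)\Rightarrow\sqrt{f(x)}\,\big(X,(\xi_l)_l\big).\tag{10}
$$
At two distinct interior points $x,x'$, the convergence is joint and the limits are independent, because $\int_{\mathcal X}|x-y|^{-1}|x'-y|^{-1}dy<\infty$.

*Construction.* Mollify at scale $(\log N)^{-1/4}$ to obtain smooth, uniformly bounded functions $a_N\to\sqrt f$ and $b_N\to b$ in the interior of $\mathcal X$. We take $a_N$ uniformly bounded below and $b_N$ compactly supported in the interior. Their derivatives of order $p$ are $O((\log N)^{p/4})$. With $\nabla u=(\nabla u_l)_l$, set
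$$
\phi_N=\frac{b_N}{a_N}\sum_lF_l(\nabla u/a_N)\,u_l.
$$
Then
$$
\nabla\phi_N=b_N\sum_lF_l(\nabla u/a_N)\frac{\nabla u_l}{a_N}+E_N,
$$
where
$$
|E_N|\le C\sum_l|u_l|\Big((\log N)^{1/4}(1+|\nabla u|)+\sum_{l':\,i_{l'}<i_l}|\nabla^2u_{l'}|\Big).
$$
If $i_{l'}<i_l$, then $r_{i_l-1}\le r_{i_{l'}}$. Hence (9) gives $\|E_N(x)\|_q=O((\log N)^{-1/4})$ uniformly in $x$. This is where the predictability in (6) is used.

By (10), $(J(x),\nabla\phi_N(x))\Rightarrow(\sqrt{f(x)}X,b(x)Y)$, with independent limits at distinct points. All moments are bounded uniformly in $x$ and $N$. By dominated convergence, the mean of the integral in (a) converges to the stated limit and its variance tends to zero.

For (b), use the supremum versions of (9). They bound $\nabla\phi_N$ by a power of $\log N$. Up to such powers, the additional terms in $\nabla^2\phi_N$ are bounded by $|\nabla^2u_l|$, $|u_l||\nabla^3u_{l'}|$ and $|u_l||\nabla^2u_{l'}||\nabla^2u_{l''}|$, where $i_{l'},i_{l''}<i_l$. Each is at most $(\log N)^C/h$. ∎

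#### 6.2.3 Conclusion of the proof

Let $W_N=\mathbb W_\rho(\mu,f)$. By (8), which also gives uniform integrability, it suffices to prove that $W_N/s_N\to D\,\mathcal I^{1/\rho}$ in probability. All error terms below are in probability.

*Upper bound.* Apply Proposition 6.3 with $b=\sqrt f$. The field $R\nabla\phi_N$ is divergence-free and compactly supported in $\mathcal X$. Hence $s_N(J+R\nabla\phi_N)$ is a flux from $\mu$ to $f$, and Lemma 6.1 gives
$$
(W_N/s_N)^\rho\le(1+o(1))\int\|J+R\nabla\phi_N\|^\rho f^{1-\rho}=\mathcal I\,\mathbb E\|X+RY\|^\rho+o(1).
$$
Now take the infimum over $Y\in\mathcal S$.

*Lower bound for $\rho>1$.* Take $b=f^{(1-\rho)/2}$ and put $\vartheta=\min\{\rho,2\}-1>0$. Proposition 6.3(b) implies
$$
\phi_N(x)-\phi_N(y)\le\|\nabla\phi_N(x)\|_*\|x-y\|+(\log N)^Ch^{-\vartheta}\|x-y\|^{1+\vartheta}.
$$
Integrating against an optimal coupling of $f$ and $\mu$ gives
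$$
s_N\int\nabla\phi_N\cdot J\le\Big(\int\|\nabla\phi_N\|_*^{\rho'}f\Big)^{1/\rho'}W_N+(\log N)^Ch^{-\vartheta}W_N^{1+\vartheta}.
$$
The last term is $o(s_N)$, by (8) and the choice of $h$. Since $b\sqrt f=b^{\rho'}f=f^{1-\rho/2}$, Proposition 6.3(a) yields
$$
\mathcal I\,\mathbb E[X\cdot Y]\le\big(\mathcal I\,\mathbb E\|Y\|_*^{\rho'}\big)^{1/\rho'}W_N/s_N+o(1).
$$
Letting $Y\to Y^*$ in $L^{\rho'}$ proves the lower bound.

*Lower bound for $\rho=1$.* We use a Lipschitz truncation with nearly sharp constant, in the spirit of [24]. Fix $\delta,\tau\in(0,1)$, and take $b=1$ and $Y\in\mathcal S$ with $\|Y-Y^*\|_2\le\delta$. The constants in this step do not depend on $\delta$ or $\tau$. Let $g=(\|\nabla\phi_N\|_*-1)_+$. By Proposition 6.3(a), with probability tending to one,
$$
\|g\|_{L^2}\le C\delta,\qquad\|\nabla\phi_N\|_{L^2}+\|J\|_{L^4}\le C.
$$
Let $E$ be the set where the Hardy–Littlewood maximal function of $g$ exceeds $\tau^3$. Then $|E|\le C\delta^2\tau^{-6}$.

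Take $x,y\notin E$, and let $z$ be uniform in the disc of radius $\tau|x-y|$ around their midpoint. We have
$$
|\phi_N(x)-\phi_N(z)|\le\|x-z\|\Big(1+\int_0^1g(x+t(z-x))\,dt\Big).
$$
For each $t$, the point $x+t(z-x)$ is uniform in a disc of radius $t\tau|x-y|$. This disc lies inside the disc of radius $2t|x-y|$ around $x$, so the mean of $g$ over it is at most $4\tau^{-2}\tau^3=4\tau$. The same argument applies to $y$. Hence $\phi_N$ is $(1+C\tau)$-Lipschitz outside $E$.

Let $\psi$ be an extension to $\mathbb R^2$ with the same Lipschitz constant. Then $\nabla\psi=\nabla\phi_N$ almost everywhere outside $E$. Kantorovich duality and Hölder's inequality give
$$
\int\nabla\phi_N\cdot J\le(1+C\tau)\frac{W_N}{s_N}+\int_E(|\nabla\phi_N|+C)|J|\le(1+C\tau)\frac{W_N}{s_N}+C|E|^{1/4}.
$$
The left side tends to $\mathcal I\,\mathbb E[X\cdot Y]\ge\mathcal ID-C\delta$. Let $\delta\to0$ and then $\tau\to0$.

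*Two samples.* Apply (8) to each sample, obtaining densities $\mu$ and $\mu'$ that are both $(1+o(1))f$. Replace $\nu$ by $\mathbb P_N-\mathbb P_N'$ and $s_N$ by $\sqrt2s_N$ in the definitions of $J$ and $u_l$. Then (9) and (10) are unchanged, and $\sqrt2s_NJ$ is a flux from $\mu$ to $\mu'$. The three bounds above apply to $\mathbb W_\rho(\mu,\mu')$.

Finally, Brownian motion is admissible, so $\kappa_{2,\rho}<\infty$. Positivity follows from Proposition 3.2, Jensen's inequality and the equivalence of norms. ∎

### 6.3 Proof of Theorem 3.1 for $d\ge3$

Write $h=N^{-1/d}$ and $W_N=\mathbb W_\rho(\mathbb P,\mathbb P_N)$.

#### 6.3.1 Lower bound

Given the sample, draw a location $x$ and an index $n$ from a measurably chosen optimal plan. Then $x$ has density $f$, the index $n$ is uniform, and each of them separately is independent of the sample. Reweight this joint law by $f(x)^{-\rho/d}/\mathcal I$, and put
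$$
\omega_N=(Nf(x))^{1/d}(\{x_1,\dots,x_N\}-x),\qquad T_N=(Nf(x))^{1/d}(x_n-x).
$$
Under the new law, $\|T_N\|^\rho$ has mean $\mathbb EW_N^\rho/(\mathcal Ih^\rho)$. The location $x$ is still independent of the sample, so $\omega_N$ converges in law to $\omega$.

Take a subsequence along which this mean tends to its lower limit, assumed finite. Then $x_n-x\to0$ in probability. Hence the weight differs by $o(1)$ in $L^1$ from $f(x_n)^{-\rho/d}/\mathcal I$. Under the latter weight, the other $N-1$ samples have law $\mathbb P^{N-1}$ and are independent of $x_n$. Since $f(x)/f(x_n)\to1$, the configuration $\omega_N-T_N$ converges in law to $\omega\cup\{0\}$.

The pairs $(\omega_N,T_N)$ are tight, and translation is jointly continuous for the vague topology. Every limit point is therefore an extra head scheme. Fatou's lemma gives
$$
\liminf_N\mathbb EW_N^\rho/h^\rho\ge\kappa_{d,\rho}\,\mathcal I.\tag{11}
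$$

#### 6.3.2 Upper bound

*The stationary allocation.* Let $T$ be an extra head scheme with $\mathbb E\|T\|^\rho<\infty$. Mixing the laws of $(\omega,T)$ and $(-\omega,-T)$, we may assume that $\mathbb ET=0$. As in [21], put
$$
p(\omega,y)=\Pr(T=y\mid\omega),\qquad\gamma_x=\sum_{y\in\omega}p(\omega-x,y-x)\,\delta_y.
$$
With $\omega^0=\omega\cup\{0\}$, the Mecke formula [20] gives, for bounded measurable $F$,
$$
\mathbb EF(\omega-T)=\mathbb E\Big[F(\omega^0)\int p(\omega^0+y,y)\,dy\Big].
$$
The inner integral thus equals one almost surely. So, almost surely, $\gamma_x$ is a probability measure for almost every $x$, and $\int\gamma_x(\{y\})\,dx=1$ for every $y\in\omega$.

We use the mean ergodic theorem in the following form. Let $G(x)$ be a fixed function of $\omega-x$, with $G(0)\in L^q$ and $1\le q<\infty$. For $k\in L^1(\mathbb R^d)$,
$$
\int k(y)G(y/\ell)\,dy\longrightarrow\mathbb EG(0)\int k\qquad\text{in }L^q\text{ as }\ell\to0.\tag{12}
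$$
The left side has norm at most $\|k\|_{L^1}\|G(0)\|_q$, which reduces (12) to indicators of cubes.

*Insertion into the sample.* Fix a small $\varepsilon>0$. Below, constants $C$ do not depend on $\varepsilon$, but $o(\cdot)$ and $O(\cdot)$ terms may. Choose finitely many disjoint open cubes $Q_i\subset\mathcal X$, numbers $g_i$, and functions $\chi_i\in C_c^\infty(Q_i;[0,1])$ such that
$$
(1-2\varepsilon)f\le g_i\le(1-\varepsilon)f\ \text{ on }Q_i,\qquad\sum_ig_i\int\chi_i\ge1-3\varepsilon.
$$
Extend the sample to an infinite sequence, and let $N'$ be an independent Poisson variable of mean $(1-\varepsilon)N$. Among the first $N'$ samples, independently retain each $x_n\in Q_i$ with probability $g_i/((1-\varepsilon)f(x_n))$. The retained points in $Q_i$ form a Poisson process of intensity $Ng_i$. Complete it outside $Q_i$, with independent points, to a homogeneous process on $\mathbb R^d$. Let $\gamma^i_x$ be its allocation, rescaled by $\ell_i=(Ng_i)^{-1/d}$. The event $N'>N$ has exponentially small probability, so we bound transport costs on its complement.

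Let $w_n=\chi_i(x_n)$ for a retained point in $Q_i$, and let $w_n=0$ otherwise. Define
$$
\zeta=\frac1N\sum_{n\le N}(1-w_n)\delta_{x_n},\qquad u_i(x)=g_i\int\chi_i\,d\gamma^i_x,\qquad\Delta=\sum_i\int_{\mathcal X^c}u_i.
$$
The plan $g_i\chi_i(y)\gamma^i_x(dy)\,dx$ couples $u_i$ with $N^{-1}\sum_{x_n\in Q_i}w_n\delta_{x_n}$. Therefore
$$
\mu=\sum_iu_i\mathbf 1_{\mathcal X}+\Delta f+S_h\zeta
$$
is a probability density on $\mathcal X$. The mass counted by $\Delta$ travels at least a fixed positive distance. Since $T$ has a finite $\rho$-th moment, $\mathbb E\Delta=o(h^\rho)$.

We transport $\mathbb P_N$ to $\mu$ by using these plans inside $\mathcal X$, redirecting the mass $\Delta$, and smoothing $\zeta$. Replacing $\chi_i(y)$ by $\chi_i(x)$ changes the cost by $o(h^\rho)$ in $L^1$, by dominated convergence. Applying (12) to $G(x)=\int\|y-x\|^\rho\gamma_x(dy)$ gives
$$
\mathbb W_\rho(\mathbb P_N,\mu)^\rho/h^\rho\le\mathbb E\|T\|^\rho\sum_ig_i^{1-\rho/d}\int\chi_i+C\zeta(\mathcal X)+o_{L^1}(1).\tag{13}
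$$

*The correction.* Let $\vartheta=N'/((1-\varepsilon)N)$, and set
$$
\bar\zeta=\mathbb E[\zeta\mid N']=f-\vartheta\sum_ig_i\chi_i.
$$
Then $0\le\bar\zeta\le f$, and its expected mass is at most $3\varepsilon+o(1)$. We have $\mu-f=v+S_h\zeta-\bar\zeta$, where
$$
v=\sum_i(u_i-g_i\chi_i)\mathbf 1_{\mathcal X}+\Delta f+(1-\vartheta)\sum_ig_i\chi_i.
$$
Since $v+\zeta-\bar\zeta$ has total mass zero,
$$
j=K_{0,1}v+K_{h,1}(\zeta-\bar\zeta)-K_{0,h}\bar\zeta
$$
is a flux from $\mu$ to $f$. We bound its three terms.

Let $G(x)=\int(y-x)\gamma_x(dy)$, a stationary field in $L^\rho$ with mean $\mathbb ET=0$. Let $G_i$ be its copy for the $i$-th process, at unit intensity. Taylor's formula and dominated convergence give
$$
\big\|u_i(x)-g_i\chi_i(x)-g_i\ell_i\nabla\chi_i(x)\cdot G_i(x/\ell_i)\big\|_\rho=O\big(h\,\big\||T|\min\{1,h|T|\}\big\|_\rho\big)=o(h),
$$
uniformly in $x$. Also $\Delta^\rho\le\Delta$ on $\{N'\le N\}$, and $\|1-\vartheta\|_\rho=O(N^{-1/2})=o(h)$. By (5), the functions $K_{0,1}(x,\cdot)$ are bounded in $L^1$. Apply (12) to the entries of $K_{0,1}(x,\cdot)\nabla\chi_i^\top$, and then use dominated convergence in $x$. This yields
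$$
\mathbb E\int|K_{0,1}v|^\rho=o(h^\rho).
$$

Next let $q=\max\{\rho,2\}$. Given $N'$, the summands of $\zeta$ are independent. Rosenthal's inequality bounds the conditional $q$-th moment of $K_{h,1}(\zeta-\bar\zeta)(x)$ by
$$
C\Big(N^{-1}\int|K_{h,1}(x,y)|^2\bar\zeta(y)\,dy\Big)^{q/2}+CN^{1-q}\int|K_{h,1}(x,y)|^q\bar\zeta(y)\,dy.
$$
For $r\ge2$ and $d\ge3$, (5) shows that the integral of $N^{1-r}|K_{h,1}|^r$ in either variable is at most $Ch^r$. Since $\bar\zeta\le f$, the last display has integral in $x$ at most $Ch^q\bar\zeta(\mathcal X)$.

Finally, $K_{0,h}\bar\zeta$ has supremum at most $Ch$ and $L^1$-norm at most $Ch\bar\zeta(\mathcal X)$. Its $q$-th power therefore obeys the same integral bound. Lemma 6.1 needs only one of the two densities to be bounded below, so
$$
\limsup_N\|\mathbb W_\rho(\mu,f)\|_\rho/h\le C\varepsilon^{1/q}.\tag{14}
$$

*Conclusion.* With no cubes at all, the construction does not use $T$ and gives $\|W_N\|_\rho\le Ch$. Hence $\kappa_{d,\rho}<\infty$ by (11). The constant is positive because $\|T\|$ is at least the distance from $0$ to $\omega$.

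Combine (13) and (14), let $\varepsilon\to0$, and optimize over $T$. With $c=(\kappa_{d,\rho}\mathcal I)^{1/\rho}$, we obtain $\|(W_N/h-c)_+\|_\rho\to0$. Together with (11), this gives $\mathbb E\min\{W_N/h,c\}^\rho\to c^\rho$. Hence $W_N/h\to c$ in $L^\rho$, which proves (3). ∎

### 6.4 Proof of Proposition 3.2

With $w(s)=V(s^2)$, equation (4) becomes
$$
V'(u)=-\Big(\int_0^1V(tu)^{-2}dt\Big)^{1/2},\qquad V(0)=1.
$$
Picard iteration gives a unique smooth solution as long as $V>0$. Since $V'\le-1$, we have $s_*\le1$. Moreover, $w'(s)\to-\infty$ as $s\uparrow s_*$. Otherwise $w(s)\le C(s_*-s)$, and the integral in (4) would diverge.

Differentiating (4) gives $w'w''/s=4/w^2$. Thus $v(y)=w(s_*|y|)/s_*$ has negative definite Hessian in the open unit disc and satisfies $\det D^2v=4/v^2$. It vanishes on the boundary, where its gradient blows up. Define
$$
U(\tau,z)=\max_{|y|\le1}\{y\cdot z+\sqrt\tau\,v(y)\}.
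$$
For $\tau>0$ the maximizer $y$ is unique and interior, so $U$ is smooth, with
$$
D^2U=(-\sqrt\tau D^2v(y))^{-1},\qquad\partial_\tau U=\frac{v(y)}{2\sqrt\tau}=\sqrt{\det D^2U}.
$$
Also $|\nabla U|\le1$ and $|z|\le U(\tau,z)\le|z|+\sqrt\tau/s_*$.

If $\det a\ge1$, then $\frac12\operatorname{tr}(aD^2U)\ge\sqrt{\det D^2U}$. By Itô's formula, $U(1-t,Z_t)$ is a submartingale for every admissible $Z$. Hence $\mathbb E|Z_1|\ge U(1,0)=1/s_*$.

For the converse, use $a=\sqrt{\det D^2U}\,(D^2U)^{-1}$, evaluated at $(1-t,Z_t)$, until the first time $S$ at which $t=1-\varepsilon$ or $|Z_t|=1/\varepsilon$. Afterwards use $a=I$. This martingale is admissible, and $U(1-t,Z_t)$ has no drift before $S$. Therefore
$$
\mathbb E|Z_1|\le\mathbb E\sqrt{|Z_S|^2+2(1-S)}\le\mathbb E|Z_S|+\sqrt{2\varepsilon}\le U(1,0)+\sqrt{2\varepsilon}.
$$

For the last claim, let $G(\tau,z)=\mathbb E|z+W_\tau|^\rho$ for a standard Brownian motion $W$, so that $G(1,0)=2^{\rho/2}\Gamma(1+\rho/2)$. If $\rho\ne2$ and $z\ne0$, the Hessian of $|z|^\rho$ is not a multiple of $I$. The same holds for $D^2G(\tau,z)$ when $\tau$ is small. Hence some positive definite $a$ with $\det a=1$ satisfies $\operatorname{tr}((a-I)D^2G)<0$ on an open space-time box. Use covariance $a$ from the first entry of $(1-t,Z_t)$ into a smaller box until its exit from the larger one, and use $I$ otherwise. Itô's formula gives $\mathbb E|Z_1|^\rho<G(1,0)$. ∎

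### 6.5 Proof of Theorem 3.3

We begin with an estimate that needs no density. Let $C_1,\dots,C_M$ be a grid of equal squares in $\mathcal X=[0,1]^2$.

**Lemma 6.4.** *Let $(w_n,z_n)\in\mathbb R\times\mathcal X$ be finitely many independent pairs with $\mathbb Ew_n^2<\infty$. Put $\sigma=\sum_n(w_n\delta_{z_n}-\mathbb E[w_n\delta_{z_n}])$ and $\Theta=\sum_n\mathbb E[w_n^2\delta_{z_n}]$. For $0<a\le M^{-1/2}$,*
$$
\mathbb E\|\sigma\|_{\rm K}\le C\sqrt{\log(2/a)}\sum_i\sqrt{\Theta(C_i)/M}+C\sqrt{\Theta(\mathcal X)\log(2M)}+Ca\,\mathbb E|\sigma|(\mathcal X).
$$

*Proof.* Use the kernels of Section 6.1 for the disc of radius $2$, and let $b=M^{-1/2}$. Then
$$
\|\sigma\|_{\rm K}\le C\big(a|\sigma|(\mathcal X)+\|K_{a,b}\sigma\|_{L^1}+\|K_{b,1}\sigma\|_{L^1}+|\sigma(\mathcal X)|\big).
$$
For either kernel, independence gives $\mathbb E|K\sigma(x)|\le(\int|K(x,y)|^2d\Theta(y))^{1/2}$. For $K_{a,b}$, split this integral over the $C_i$. By (5), the $i$-th piece is supported on an area at most $C/M$, and its integral in $x$ is at most $C\Theta(C_i)\log(2/a)$. Cauchy–Schwarz gives the first term of the claim. The same argument without splitting handles $K_{b,1}$. Finally, $\mathbb E|\sigma(\mathcal X)|\le\sqrt{\Theta(\mathcal X)}$. ∎

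Write $\mathcal E_N(\mathbb P)=\mathbb E\mathbb W_1(\mathbb P,\mathbb P_N)$. Couple samples from $\mathbb P$ and $\mathbb P'$ maximally. Apply the lemma to each sample, with $w_n=N^{-1}\mathbf 1\{x_n\ne x_n'\}$ and $a=N^{-1/2}$. For $N\ge\max\{M,2\}$, this gives
$$
|\mathcal E_N(\mathbb P)-\mathcal E_N(\mathbb P')|\le C_0s_N\sum_i\sqrt{|\mathbb P-\mathbb P'|(C_i)/M}+C\sqrt{\log(2M)/N}.\tag{15}
$$
We also note that, if a finite positive measure $\sigma$ has absolutely continuous part $g$, then along dyadic grids
$$
\sum_i\sqrt{\sigma(C_i)/M}\longrightarrow\int\sqrt g.\tag{16}
$$
Indeed, the left side is the integral of the square root of the histogram of $\sigma$. This square root converges almost everywhere to $\sqrt g$ and is bounded in $L^2$.

*Proof of (a).* Choose a continuous positive probability density $f'$ with $\int\sqrt{|f-f'|}\le\varepsilon$. Any mass missing from $f$ can be placed in a narrow bump. In (15), let $N\to\infty$ and then $M\to\infty$. By (16) and Theorem 3.1, every limit point of $\mathcal E_N(\mathbb P)/s_N$ is within $C\varepsilon$ of $\kappa_{2,1}\int\sqrt f$. Changing one sample changes the distance by at most $C/N$, so the Efron–Stein inequality gives
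$$
\sup_{\mathbb P}\operatorname{Var}\mathbb W_1(\mathbb P,\mathbb P_N)\le C/N=o(s_N^2).\tag{17}
$$
This proves (a).

*Proof of (b).* The upper bound follows from (a) and (15) with $M=1$. For the lower bound, we may assume that $f$ is continuous and positive, because such densities are dense and $\int\sqrt f$ is continuous in $L^1$.

Take a grid of $M'\asymp N/\sqrt{\log N}$ squares, with centers $z_i$ and $\mathbb P$-masses $p_i$. Let $\alpha=N/(\log N)^{1/4}$. Draw $\mathbb Q$ uniform within each square, with masses following the Dirichlet law of parameters $(\alpha p_i)_i$. Chernoff bounds for Gamma variables show that the mass of any union of squares deviates from its mean by more than $\delta/4$ with probability at most $Ce^{-c\alpha}$. There are $2^{M'}$ unions, and $M'=o(\alpha)$. Hence $|\mathbb Q-\mathbb P|(\mathcal X)\le\delta$ except with probability $o(s_N)$. We may restrict to estimators with bounded loss, so it suffices to bound the Bayes risk from below.

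Given the cell counts $n_i$, the masses of $\mathbb Q$ are $\Gamma_i/\sum_j\Gamma_j$, where the $\Gamma_i$ are independent Gamma variables with shapes $a_i=\alpha p_i+n_i$. Let $A=\alpha+N$. Then
$$
\mathbb E\Big\|\mathbb Q-A^{-1}\sum_i\Gamma_i\delta_{z_i}\Big\|_{\rm K}\le C/\sqrt{M'}+C/\sqrt A=o(s_N).
$$
Since $\min_ia_i\ge\alpha\min_ip_i\to\infty$, the central limit theorem lets us couple each $\Gamma_i-a_i$ with $\sqrt{a_i}G_i$, with mean square error $o(a_i)$ uniformly in $i$. The couplings are conditionally independent, and the $G_i$ are standard Gaussians independent of the data. Moreover, $\mathbb E\sum_i|n_i-Np_i|\le\sqrt{NM'}$ implies
$$
\mathbb E\sum_i\big(\sqrt{a_i}/A-\sqrt{p_i/N}\big)^2=o(1/N).
$$
Apply Lemma 6.4 conditionally on the data, with $M=1$ and $a=N^{-1/2}$. Up to an error of mean norm $o(s_N)$,
$$
\mathbb Q=A^{-1}\sum_ia_i\delta_{z_i}+\Xi,\qquad\Xi=\sum_i\sqrt{p_i/N}\,G_i\delta_{z_i}.
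$$
The measure $\Xi$ is symmetric and independent of the data. By convexity, every estimator has Bayes risk at least $\mathbb E\|\Xi\|_{\rm K}-o(s_N)$.

It remains to identify this quantity. In $\mathbb P_N-\mathbb P$, replace the number of samples by a Poisson variable of mean $N$, keeping the weights $1/N$, and move all mass to the centers. The mean error is $o(s_N)$. The counts become independent Poisson variables with means $Np_i\to\infty$. The same Gaussian coupling gives $\mathcal E_N(\mathbb P)=\mathbb E\|\Xi\|_{\rm K}+o(s_N)$, and (a) completes the proof. ∎

### 6.6 Proof of Proposition 4.1

(a) Chernoff's inequality and a union bound give $\max_i|\pi^{(i)}/\mathbb P(C_i)-1|\to0$ in probability. The histogram therefore converges uniformly to $f$, and the sum defining $\epsilon(\mathcal D_N)$ tends to $\int f^{1-\rho/d}$. Now apply Theorem 3.1.

(b) Let $\mathbb P'$ be the histogram of $\mathbb P$ on the fine grid. Coupling within squares gives $|\mathcal E_N(\mathbb P)-\mathcal E_N(\mathbb P')|\le C/\sqrt{M'}$. Also $\mathbb E|\mathbb P'-H'|(\mathcal X)\le\sqrt{M'/N}\to0$. Inequality (15) holds for every pair of distributions, so we may apply it to $\mathbb P'$ and the realized histogram $H$. Together with (17), it gives
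$$
\mathbb W_1(\mathbb P,\mathbb P_N)\le\mathcal E_N(H)+C_0s_N\sum_i\sqrt{|H-H'|(C_i)/M}+o(s_N)
$$
in probability, uniformly in $\mathbb P$.

To bound $\mathcal E_N(H)$, draw $N$ new samples from $H$, with counts $n_i$. First change the cell masses from $\pi^{(i)}$ to $n_i/N$. The squares are translates of each other, so this costs at most the corresponding transport between their centers. Lemma 6.4, with the one-square grid and $a=M^{-1/2}$, bounds the mean cost by $C\sqrt{\log(2M)/N}=o(s_N)$. Here we used $\mathbb E\sum_i|n_i/N-\pi^{(i)}|\le\sqrt{M/N}$.

Then transport within each square. For the uniform law $\mathbb U$ on $[0,1]^2$, Theorem 3.1 gives
$$
n\,\mathcal E_n(\mathbb U)\le(\kappa_{2,1}+\delta/2)\sqrt{n\log N/(8\pi)}+C_\delta\qquad(1\le n\le N).
$$
Scaling and $\mathbb E\sqrt{n_i}\le\sqrt{N\pi^{(i)}}$ yield
$$
\mathcal E_N(H)\le(\kappa_{2,1}+\delta/2)\,s_N\sum_i\sqrt{\pi^{(i)}/M}+o(s_N),
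$$
uniformly in $H$. The sum is at most one, so the coverage claim follows.

Now fix $\mathbb P$. Each of $H$ and $H'$ differs from the corresponding histogram of $\mathbb P$ by $o(1)$ in total variation, in probability. By (16), $\epsilon(\mathcal D_N)/s_N\to\kappa_{2,1}\int\sqrt f$. In the sum multiplying $C_0$, the absolutely continuous part of $\mathbb P$ contributes $o(1)$, because both of its histograms converge to $f$ in $L^1$. The singular part $\mathbb P^s$ contributes at most $\sum_i\sqrt{2\mathbb P^s(C_i)/M}$, which tends to zero by (16). Theorem 3.3(a) gives the last claim. ∎
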